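\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand\ket[1]{\ensuremath{|#1\rangle}}
\newcommand\bra[1]{\ensuremath{\langle#1|}}
\newcommand\oprod[2]{\ensuremath{|#1\rangle\langle#2|}}
\newcommand\tr{\mathop{\rm tr}\nolimits}
\newcommand\var{\mathop{\rm Var}\nolimits}
\newcommand\re{\mathop{\rm Re}\nolimits}
\newcommand\im{\mathop{\rm Im}\nolimits}
\newcommand\E{\mathbb{E}}
\newcommand\rms[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Heisenberg-limited estimation of quantum channels can require a
  noiseless reference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the estimation of a phase that is generated by a known
  Hamiltonian and followed by fixed noise. The known criterion for
  reaching the Heisenberg limit lets the probes be entangled with a
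  noiseless reference system. We show that this assumption cannot be
  removed. For an explicit two-qubit measurement channel, $N$ parallel
  uses with $a$ ebits between the probes and the reference give an
  optimal root mean squared error of $\Theta(1/(\sqrt N+\min\{a,N\}))$,
  even with arbitrary entanglement among the probes. A sequential
  protocol attains $O(1/N)$ with two noiseless qubits. In terms of
  Fisher information, we also show that no reference is needed for
  noise of positive quantum capacity or for rank-one measurements, and
  we determine exactly which random Pauli measurements need one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{E}{ntanglement} can change the rate at which a parameter
of a quantum channel is learned. Independent probes give an error of
order $1/\sqrt N$ after $N$ uses of the channel, the standard quantum
limit. For the phase of a unitary operation, entangling the $N$ probes
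with each other brings the error down to order $1/N$, the Heisenberg
limit~\cite{BDM99,GLM06}.

Ji, Wang, Duan, Feng and Ying~\cite{JWDFY08} asked which noisy channels
keep this advantage. They showed that programmable channels lose it.
They also found measurement channels that keep it, by a protocol that
sends entangled probes into the channel and uses no other quantum
system. They left the general characterization open.

A characterization was later obtained in a more generous model, in which
the probes may be entangled with a noiseless \textit{reference\/}
system, or ancilla, of any size. If the Hamiltonian that generates the
parameter lies in the so-called Kraus span of the noise, the standard
quantum limit holds~\cite{FI08,DKG12}. Zhou and Jiang~\cite{ZJ21} proved
that in all other cases error correction reaches the Heisenberg limit.
In this model, sequential protocols have no asymptotic advantage over
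parallel ones in Fisher information~\cite{KGAD23}.

The reference is an expensive resource, since the parallel protocol
of~\cite{ZJ21} attaches a perfect quantum memory to every noisy probe.
The problem of classifying the channels for which it helps is posed
in~\cite{KD13}. It is known to help by a constant factor for amplitude
damping~\cite{DM14}, and it can be removed altogether for Markovian
noise with fast control~\cite{ZMJ24}. Larger gaps are known against
protocols that do not entangle the probes of different
uses~\cite{CZSJ22,Zhou24}. To our knowledge it has been open whether a
reference is ever needed for the Heisenberg limit once the probes can be
entangled at will. Neither programmability nor the Kraus span bound can
decide this, because both remain valid when a reference is present.

We show that a reference can be needed, and we determine how large it
must be. Let each probe be a pair of qubits that evolves under
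$e^{-i\theta Z\otimes Z/2}$. One of the two qubits, chosen at random, is
then measured in the $X$ or the $Y$ basis, also chosen at random. The
other qubit is lost. With $N$ parallel probes and $a$ ebits of
entanglement between the probes and the reference, the optimal error
turns out to be
\begin{equation}
  \label{eq:law}
  \Theta\Bigl(\frac{1}{\sqrt N+\min\{a,N\}}\Bigr).
\end{equation}
Thus no state of the probes alone beats the standard quantum limit, and
the Heisenberg limit costs a number of noiseless qubits proportional to
$N$. A sequential protocol reaches it with only two noiseless qubits.
For a bounded noiseless memory, sequential protocols are therefore
quadratically more precise than parallel ones.

The example belongs to a large class of measurements, which we call
\textit{blurred}. Without a reference, they obey the standard quantum
limit for every Hamiltonian. We also prove results in the opposite
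direction, and we settle the problem for every detector that measures a
randomly chosen Pauli observable on any number of qubits.
Table~\ref{tab:summary} lists these results.

\begin{table}[!ht]
  \renewcommand\arraystretch{1.3}
  \centering
  \begin{tabular}{|l||c|}
  \hline
  Noise & No reference\\
  \hline
  Positive quantum capacity & $\Theta(N^2)$\\
  Measurement of rank one, or in dimension $\le3$ & $\Theta(N^2)$\\
  Random Pauli, pairwise products commute & $\Theta(N^2)$\\
  Any other random Pauli measurement & $o(N^2)$\\
  Blurred measurement & $O(N)$\\
  \hline
  \end{tabular}
  \caption{Fisher information of $N$ parallel uses for a Hamiltonian
    outside the Kraus span. With a reference it is always
    $\Theta(N^2)$.}
  \label{tab:summary}
\end{table}

Our no-go proofs refine the measurements one probe at a time and follow
a variance and an entropy along the way. The first idea is related to
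the tensorization of strong data processing inequalities~\cite{PW17},
and the second to the chain rule proofs of de Finetti
theorems~\cite{BH17}. Noise added to the outcomes of local measurements
was studied in~\cite{LGRK22}. In our examples, it is the uncertainty
principle that makes discarding an outcome act like such noise, and a
reference circumvents it.

Section~\ref{sec:background} fixes the model.
Section~\ref{sec:positive} treats channels that need no reference.
Section~\ref{sec:blurred} introduces blurred measurements and proves the
no-go criterion. Eq.~\eqref{eq:law} is proved in
Section~\ref{sec:exact}, and random Pauli measurements are classified in
Section~\ref{sec:pauli}.

\section{Notations and background}
\label{sec:background}

\subsection{Parallel protocols}

All systems are finite dimensional. A \textit{probe\/} is a system $A$
of dimension $d$. Given a Hermitian operator $H$ and a channel
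$\mathcal E$ with input $A$, we consider the family
\begin{equation}
  \mathcal E_\theta(\rho)=\mathcal E(e^{-i\theta H}\rho\,e^{i\theta H}).
\end{equation}
A \textit{parallel protocol\/} prepares a state $\rho$ of $N$ probes and
a reference $R$, and performs an arbitrary measurement on
$\rho_\theta=(\mathcal E_\theta^{\otimes N}\otimes\mathcal I)(\rho)$. It
is \textit{bare\/} if $R$ is trivial. It \textit{uses $a$ ebits\/} if
$\rho$ is a mixture of pure states whose entropy of entanglement between
the probes and $R$ is at most $a$ bits on average. This covers a
reference made of $a$ qubits and any classical record. The von Neumann
entropy $S$ and the relative entropy $D$ are taken in nats.

Rotating the input shifts $\theta$ and does not change $a$. It is
therefore enough to bound derivatives at $\theta=0$. Let $H_i$ be $H$
acting on the $i$th probe and $\mathbf H=\sum_iH_i$. An observable $L$
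of the output has the \textit{pull-back\/}
$T=(\mathcal E^{\dagger\otimes N}\otimes\mathcal I)(L)$, and
\begin{equation}
  \label{eq:derivative}
  \tr(\rho_0'L)=\tr(\rho\,i[\mathbf H,T]).
\end{equation}
We will use Kadison's inequality
$\mathcal E^\dagger(L)^2\le\mathcal E^\dagger(L^2)$ and, for Hermitian
$G$ and $T$, the Cauchy--Schwarz inequality
\begin{equation}
  \label{eq:cs}
  |\tr(\rho\,i[G,T])|\le2\sqrt{\tr(\rho G^2)\tr(\rho T^2)}.
\end{equation}

The quantum Fisher information~\cite{BC94} of the output is
\begin{equation}
  \label{eq:fisher}
  J=\sup_L\frac{[\tr(\rho_0'L)]^2}{\tr(\rho_0L^2)}\ \ge\ \|\rho_0'\|_1^2.
\end{equation}
We write $J_N$ and $\Lambda_N$ for the suprema of $J$ and
$\|\rho_0'\|_1$ over bare protocols, and $J_N^{\rm ref}$ for the
supremum of $J$ over all parallel protocols. Eq.~\eqref{eq:cs} gives
$J_N^{\rm ref}\le4\|H\|^2N^2$.

A bound on the derivative restricts all estimators, biased or not.
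Suppose that $\|\rho_\theta'\|_1\le\Lambda$ for all $\theta$, where
$\Lambda\ge1$. Any test between $\theta=0$ and $\theta=1/\Lambda$ then
errs with probability at least $1/4$ at one of the two points. Hence
\begin{equation}
  \label{eq:twopoint}
  \sup_{\theta\in[0,1]}\sqrt{\E(\hat\theta-\theta)^2}\ \ge\
  \frac1{4\Lambda}.
\end{equation}

\subsection{The Kraus span}

If $\mathcal E$ has Kraus operators $K_j$, its \textit{Kraus span\/}
$\mathcal S$ is the linear span of the operators $K_j^\dagger K_k$.

\begin{theorem}[\cite{FI08,ZJ21}]
  \label{thm:known}
  If $H\in\mathcal S$, then $J_N^{\rm ref}=O(N)$. Otherwise
  $J_N^{\rm ref}=\Theta(N^2)$.
\end{theorem}

A \textit{witness\/} is a Hermitian operator $W$ orthogonal to
$\mathcal S$ with $\tr(WH)>0$. One exists exactly when
$H\notin\mathcal S$. As $I\in\mathcal S$, we may scale it so that
$W=\rho_+-\rho_-$ for two states with orthogonal supports.

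A POVM $\{E_y\}$ defines the \textit{measurement channel\/}
$\rho\mapsto\sum_y\tr(\rho E_y)\oprod yy$. Let $P_y$ project onto the
support of $E_y$. Then $W$ is orthogonal to $\mathcal S$ if and only if
\begin{equation}
  \label{eq:isotropic}
  P_yWP_y=0\quad\text{for all }y.
\end{equation}
For such a channel the output is block diagonal in the string
$\mathbf y$ of outcomes. In computing $J$ and $\|\rho_0'\|_1$ we may
therefore take $L$ to be a collection of Hermitian operators
$L_{\mathbf y}$ on $R$. We write $E_{\mathbf y}=\bigotimes_iE_{y_i}$.

\section{Fast estimation without a reference}
\label{sec:positive}

We begin with two situations in which the probes can do the work of the
reference. They show where a counterexample has to be sought.

\begin{theorem}
  \label{thm:positive}
  Let $H\notin\mathcal S$. Then $J_N=\Theta(N^2)$ in each of the
  following cases.
  \begin{enumerate}
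  \item $\mathcal E$ has positive quantum capacity.
  \item $\mathcal E$ is a measurement, and there is a witness whose
    support projector $\Pi$ satisfies
    $\mathop{\rm rank}(\Pi E_y\Pi)\le1$ for all $y$.
  \end{enumerate}
  The second case includes all measurements whose elements have rank
  one, and all measurements with a witness of rank at most three.
\end{theorem}

\begin{IEEEproof}
  In both cases we show that $\Lambda_N=\Omega(N)$.

  1) Let $\ket{e_\pm}$ be purifications of $\rho_\pm$ on $A\otimes R$
  with orthogonal supports on $R$. Since $W$ is orthogonal to
  $\mathcal S$, they satisfy the Knill--Laflamme
  conditions~\cite{KL97}. They thus span a code that is perfectly
  correctable after $\mathcal E\otimes\mathcal I$, as in~\cite{ZJ21}.

  Positive capacity provides an integer $\kappa$ and isometries
  $V_n:R^{\otimes n}\to A^{\otimes\kappa n}$ that can be decoded after
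  $\mathcal E^{\otimes\kappa n}$ with diamond norm error tending to
  zero~\cite{KW04}. For a unitary $U$ on $R^{\otimes n}$, consider the
  orthogonal states $\ket{\psi_\pm}=V_nU\ket{e_\pm}^{\otimes n}$ of
  $N=(1+\kappa)n$ probes. Averaged over a Haar random $U$, the last
  $\kappa n$ probes have the same state for both signs. So for some $U$,
  \begin{equation}
    \label{eq:gap}
    \bra{\psi_+}\mathbf H\ket{\psi_+}-\bra{\psi_-}\mathbf H\ket{\psi_-}
    \ge n\tr(WH).
  \end{equation}
  Let $L$ be the observable that decodes, undoes $U$, corrects the $n$
  code blocks and measures the product of their logical $X$ operators.
  Then $\|T\|\le\|L\|\le1$ and $\bra{\psi_-}T\ket{\psi_+}\to1$, so
  $T\ket{\psi_\pm}-\ket{\psi_\mp}\to0$. For the input
  $(\ket{\psi_+}+i\ket{\psi_-})/\sqrt2$, the modulus of
  Eq.~\eqref{eq:derivative} is therefore the left side of
  Eq.~\eqref{eq:gap}, up to $o(N)$. The other values of $N$ follow
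  because $\Lambda_N$ is nondecreasing.

  2) Add a constant to $H$ so that $\tr(\rho_\pm H)=\pm\mu$ with
  $\mu>0$. Let $\phi_\pm$ be independent circular complex Gaussian
  vectors with covariances $\rho_\pm^{\otimes N}$, and put
  $\psi=\phi_++\phi_-$. Then $\E\|\psi\|^2=2$ and
  \begin{equation}
    \mathbf H\psi=N\mu(\phi_+-\phi_-)+\eta,\qquad\E\|\eta\|^2=O(N).
  \end{equation}
  For the unnormalized input $\psi$, the weight of $\mathbf y$ has
  derivative $2\im\bra\psi E_{\mathbf y}\mathbf H\ket\psi$. Summing the
  moduli,
  \begin{equation}
    \label{eq:gaussian}
    \Lambda_N\|\psi\|^2\ge4N\mu\sum_{\mathbf y}
    |\im\bra{\phi_-}E_{\mathbf y}\ket{\phi_+}|-2\|\psi\|\|\eta\|.
  \end{equation}
  The compression of $E_{\mathbf y}$ by $\Pi^{\otimes N}$ has the form
  $\oprod vv$. The numbers $\langle v|\phi_\pm\rangle$ are independent
  Gaussians with the same variance
  $p_{\mathbf y}=\tr(\rho_\pm^{\otimes N}E_{\mathbf y})$. Each has mean
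  modulus $\sqrt{\pi p_{\mathbf y}}/2$ and a uniform phase, so the term
  $\mathbf y$ in the sum has expectation $p_{\mathbf y}/2$. Taking
  expectations in Eq.~\eqref{eq:gaussian} gives
  $\Lambda_N\ge N\mu-O(\sqrt N)$.

  Finally, by Eq.~\eqref{eq:isotropic} the range of $\Pi E_y\Pi$ is
  totally isotropic for the Hermitian form $W$, which is nondegenerate
  on the range of $\Pi$. Its dimension is thus at most half the rank of
  $W$.
\end{IEEEproof}

The Gaussian states are a variant of the fact that a random measurement
extracts half the Fisher information of a pure state~\cite{Hay98}. The
theorem shows that a measurement channel needs dimension at least four
to be a counterexample. We will see that four is enough.

\section{Blurred measurements and efficiency}
\label{sec:blurred}

\subsection{Blurred measurements}

A \textit{refinement\/} of $\{E_y\}$ is a POVM $\{M_w\}$ together with
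transition probabilities $k(y|w)$ such that $E_y=\sum_wk(y|w)M_w$. For a
state $\tau$ of the probe, the fine outcome $w$ and the reported outcome
$y$ have the joint distribution $k(y|w)\tr(\tau M_w)$. For
$0<\gamma\le1$, we call the measurement \textit{$\gamma$-blurred\/} if
it has a refinement with
\begin{equation}
  \label{eq:blur}
  \E\var\bigl(f(y)\mid w\bigr)\ge\gamma\var f(y)
\end{equation}
for every state $\tau$ and every real function $f$.

Eq.~\eqref{eq:blur} is required only for those distributions of $w$ that
a quantum state can produce. This is why the following examples satisfy
it. The \textit{contrast\/} of a POVM is the largest total variation
distance between the outcome distributions of two states.

\begin{lemma}
  \label{lem:twopart}
  Let $\{F_u\}$ and $\{F'_v\}$ be POVMs with $[F_u,F'_v]=0$, whose
  contrasts satisfy $\delta\delta'<1$. The measurement that chooses one
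  of them uniformly at random, and reports the choice and the outcome,
  is $\gamma$-blurred with $\gamma=(1-\sqrt{\delta\delta'})/2$.
\end{lemma}

\begin{IEEEproof}
  As the refinement we perform both measurements, so that $w=(u,v)$ and
  $y$ is $u$ or $v$ with equal probability. The distribution of $v$
  given $u$ is the outcome distribution of a state proportional to
  $\sqrt{F_u}\tau\sqrt{F_u}$. Conditional expectation given $u$ thus
  shrinks the oscillation of a function of $v$ by the factor $\delta'$.
  In the other direction the factor is $\delta$. The composition of the
  two maps therefore has eigenvalues at most $\delta\delta'$ on
  functions of mean zero. As the two maps are adjoint, the correlation
  coefficient of any function of $u$ with any function of $v$ is at most
  $\varrho=\sqrt{\delta\delta'}$.

  Let $f(u)$ and $f(v)$ have means $m,m'$ and variances $V,V'$. Then
  \begin{equation}
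    \begin{split}
      \E\var(f(y)\mid w)&=\tfrac14\E\bigl(f(u)-f(v)\bigr)^2\\
      &\ge\tfrac14(m-m')^2+\tfrac14(1-\varrho)(V+V'),
    \end{split}
  \end{equation}
  whereas $\var f(y)=\frac14(m-m')^2+\frac12(V+V')$.
\end{IEEEproof}

For example, the expectations of two anticommuting Pauli operators lie
in the unit disc. Measuring one of the two at random thus has contrast
at most $1/\sqrt2$.

Blurred measurements need not have a full Kraus span. Suppose that $F$
and $F'$ act on two subsystems, and that nonzero Hermitian operators $W$
and $W'$ are orthogonal to their respective Kraus spans. Then
$W\otimes W'$ satisfies Eq.~\eqref{eq:isotropic}, and
$J_N^{\rm ref}=\Theta(N^2)$ for almost every $H$.

\subsection{Reduction to a single probe}

Fix a refinement. An \textit{instance\/} is a state $\omega$ of one
probe and a reference $R$, together with Hermitian operators $L_y$ on
$R$. Let $w$ and $y$ be the outcomes for the probe, and let $\omega_w$
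and $\omega_y$ be the states of $R$ conditioned on them. Put
$T=\sum_yE_y\otimes L_y$ and $\hat L_w=\sum_yk(y|w)L_y$. We attach three
numbers to the instance:
\begin{equation}
  \label{eq:three}
  \begin{split}
    c&=\tr(\omega\,i[H,T]),\\
    \Delta&=\E\tr(\omega_yL_y^2)-\E\tr(\omega_w\hat L_w^2),\\
    \chi&=\E S(\omega_y)-\E S(\omega_w).
  \end{split}
\end{equation}
They are the signal of the probe, and the second moment and the entropy
that are saved by learning $w$. Since $\omega_y=\E(\omega_w\mid y)$, we
also have
\begin{equation}
  \label{eq:alternative}
  \Delta=\E\tr\bigl(\omega_w(L_y-\hat L_w)^2\bigr),\qquad
  \chi=\E D(\omega_w\|\omega_y).
\end{equation}

\begin{lemma}
  \label{lem:reduction}
  For every input $\rho$ and observable $L$ of a parallel protocol,
  there is a probability distribution on instances, all with
  $\|L_y\|\le\|L\|$, whose averages $\langle\cdot\rangle$ satisfy
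  \begin{equation}
    \begin{gathered}
      N\langle c\rangle=\tr(\rho_0'L),\\
      N\langle\Delta\rangle\le\tr(\rho_0L^2),\qquad
      N\langle\chi\rangle\le S(\rho_R).
    \end{gathered}
  \end{equation}
\end{lemma}

\begin{IEEEproof}
  At stage $i$, for $0\le i\le N$, we record the outcomes
  $w_1,\dots,w_i,y_{i+1},\dots,y_N$. Let $\omega^{(i)}$ be the state of
  $R$ given this record, and let
  \begin{equation}
    L^{(i)}=\sum_{y_1,\dots,y_i}k(y_1|w_1)\cdots k(y_i|w_i)\,L_{\mathbf y}.
  \end{equation}
  The pull-back of $L^{(i)}$ to the input is the same at all stages. Put
  $V_i=\E\tr(\omega^{(i)}(L^{(i)})^2)$ and $S_i=\E S(\omega^{(i)})$.

  Choose $i$ uniformly from $\{1,\dots,N\}$, and sample the outcomes
  $w_1,\dots,w_{i-1},y_{i+1},\dots,y_N$. The instance consists of the
  conditional state of probe $i$ and $R$, and of $L^{(i-1)}$ regarded as
  a function of $y_i$. Given $i$, the average of $c$ is the contribution
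  of $H_i$ to Eq.~\eqref{eq:derivative}. The averages of $\Delta$ and
  $\chi$ are $V_{i-1}-V_i$ and $S_{i-1}-S_i$. The sums over $i$
  telescope. We conclude using $V_0=\tr(\rho_0L^2)$, $S_0\le S(\rho_R)$
  and $V_N,S_N\ge0$.
\end{IEEEproof}

\subsection{A no-go criterion that detects the reference}

\begin{theorem}
  \label{thm:nogo}
  Let $\mathcal E$ be a $\gamma$-blurred measurement. Then, for every
  $H$,
  \begin{equation}
    \label{eq:nogo}
    J_N\le4\|H\|^2N/\gamma.
  \end{equation}
  Moreover, every parallel protocol that uses $a$ ebits satisfies
  \begin{equation}
    \label{eq:nogo_ref}
    \|\rho_\theta'\|_1\le2\|H\|\gamma^{-1}\sqrt N\,(1+6\sqrt a).
  \end{equation}
\end{theorem}

\begin{IEEEproof}
  Consider an instance and put $B_y=L_y-\E L_y$. Replacing $L_y$ by
  $B_y$ does not change $c$. By Eq.~\eqref{eq:cs} and Kadison's
  inequality,
  \begin{equation}
    \label{eq:local}
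    |c|\le2\|H\|\sqrt{\E\tr(\omega_yB_y^2)}.
  \end{equation}
  If $R$ is trivial, the quantity under the root is $\var L_y$, which is
  at most $\Delta/\gamma$. Lemma~\ref{lem:reduction} and concavity give
  $|\tr(\rho_0'L)|\le2\|H\|\sqrt{N\tr(\rho_0L^2)/\gamma}$. This proves
  Eq.~\eqref{eq:nogo}.

  Now let $R$ be arbitrary and $\|L\|\le1$. For a random matrix $G$,
  write $\rms G=(\E\|G\|_2^2)^{1/2}$, where $\|\cdot\|_2$ is the
  Hilbert--Schmidt norm. Applying Eq.~\eqref{eq:blur} entry by entry, we
  obtain for all matrix valued functions $f$ and $g$
  \begin{equation}
    \label{eq:poincare}
    \rms{f(y)-\E f(y)}\le\gamma^{-1/2}\rms{f(y)-g(w)}.
  \end{equation}
  Let $r_w=\sqrt{\omega_w}$, $r_y=\sqrt{\omega_y}$ and $r=\E r_y$. For
  any two states,
  \begin{equation}
    D(\alpha\|\beta)\ge-2\ln\tr(\sqrt\alpha\sqrt\beta)
    \ge\|\sqrt\alpha-\sqrt\beta\|_2^2.
  \end{equation}
  Hence $\rms{r_y-r_w}\le\sqrt\chi$, and Eq.~\eqref{eq:poincare} gives
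  \begin{equation}
    \label{eq:close}
    \rms{r_y-r}\le\sqrt{\chi/\gamma},\qquad
    \rms{r_w-r}\le2\sqrt{\chi/\gamma}.
  \end{equation}
  Next, $\rms{(L_y-\hat L_w)r_w}=\sqrt\Delta$ and
  $\|L_y-\hat L_w\|\le2$. Eq.~\eqref{eq:poincare} with $f=L_yr$ and
  $g=\hat L_wr$ yields
  \begin{equation}
    \rms{B_yr}\le\gamma^{-1/2}\bigl(\sqrt\Delta+4\sqrt{\chi/\gamma}\bigr).
  \end{equation}
  As $\|B_y\|\le2$, the root in Eq.~\eqref{eq:local} satisfies
  \begin{equation}
    \rms{B_yr_y}\le\gamma^{-1}(\sqrt\Delta+6\sqrt\chi).
  \end{equation}
  Lemma~\ref{lem:reduction} now proves Eq.~\eqref{eq:nogo_ref} for pure
  inputs, where $S(\rho_R)\le a$. It extends to mixtures because the
  trace norm is convex and the square root is concave.
\end{IEEEproof}

By Eq.~\eqref{eq:twopoint}, a parallel protocol for a blurred
measurement can have error $O(1/N)$ only if it uses $\Omega(N)$ ebits.
By the chain rule for Fisher information, Eq.~\eqref{eq:nogo} also holds
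for any number of bare rounds with classical feedback and $N$ probes in
total. The fast protocol for measurements in~\cite{JWDFY08} is of this
form.

\subsection{Occasional blurring is enough}

\begin{corollary}
  \label{cor:mixture}
  Suppose that $\mathcal E$ performs a $\gamma$-blurred measurement with
  probability $q>0$ and any other measurement otherwise. Then
  $J_N\le16\|H\|^2N/(q\gamma)$.
\end{corollary}

\begin{IEEEproof}
  We may reveal the set $\mathcal B$ of probes that met the blurred
  measurement, as this cannot decrease $J_N$. Split $\mathbf H$ in
  Eq.~\eqref{eq:derivative} as
  \begin{equation}
    \mathbf H=\frac1q\sum_{i\in\mathcal B}H_i
    +\sum_i\Bigl(1-\frac{1_{\mathcal B}(i)}q\Bigr)H_i,
  \end{equation}
  and normalize $\tr(\rho_0L^2)=1$. For the first term, condition on
  $\mathcal B$ and on the outcomes outside it, and apply
  Eq.~\eqref{eq:nogo}. As $\E|\mathcal B|=qN$, this term contributes at
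  most $2\|H\|\sqrt{N/(q\gamma)}$. The coefficients in the second term
  are independent with mean zero, so its expected square is at most
  $N\|H\|^2/q$. By Eq.~\eqref{eq:cs} it contributes at most
  $2\|H\|\sqrt{N/q}$.
\end{IEEEproof}

\section{The exact rate for a two-qubit channel}
\label{sec:exact}

We now treat the channel described in the introduction. The probe
consists of two qubits, and in this section subscripts on Pauli
operators refer to these qubits. The Hamiltonian and the measurement are
\begin{equation}
  \label{eq:example}
  \begin{gathered}
    H=\tfrac12Z_1Z_2,\qquad E_{g,\pm}=\tfrac18(I\pm g),\\
    g\in\{X_1,Y_1,X_2,Y_2\}.
  \end{gathered}
\end{equation}
Lemma~\ref{lem:twopart} applies with $\gamma=(1-1/\sqrt2)/2$.

\begin{theorem}
  \label{thm:exact}
  Consider the family in Eq.~\eqref{eq:example} with $\theta\in[0,1]$.
  \begin{enumerate}
  \item $J_N\le(4+2\sqrt2)N$, whereas $J_N^{\rm ref}=N^2$.
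  \item Among parallel protocols that use $a$ ebits, the optimal
    worst-case root mean squared error is
    $\Theta(1/(\sqrt N+\min\{a,N\}))$. The constants are independent of
    $N\ge1$ and $a\ge0$.
  \item A sequential protocol with one probe at a time and two noiseless
    qubits has root mean squared error $O(1/N)$.
  \end{enumerate}
\end{theorem}

The bound on $J_N$ is Eq.~\eqref{eq:nogo}. We give the protocols first
and then prove the matching lower bound.

\subsection{The protocols}

Encode a qubit into one probe and two reference qubits by
\begin{equation}
  \ket b\mapsto\frac1{\sqrt2}\sum_{s\oplus t=b}\ket{st}_A\ket{st}_R.
\end{equation}
The Hamiltonian acts on this code as $Z/2$. Suppose that the first qubit
of the probe is measured. Each outcome multiplies the term $(s,t)$ by a
constant and by a known phase that depends only on $s$. We cancel this
phase on the first reference qubit. A CNOT from the second reference
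qubit to the first then leaves $\ket b$ in the first one. The second
reference qubit and the lost qubit are left in a Bell state independent
of $b$. The case of the second qubit is symmetric.

Thus one use of the channel and two noiseless qubits implement
$e^{-i\theta Z/2}$ exactly. An encoded GHZ state gives
$J_N^{\rm ref}=N^2$. With $n$ uses of this gate, the phase can be
estimated with root mean squared error $O(1/n)$, both in parallel on $n$
qubits~\cite{BDM99} and sequentially on one qubit~\cite{HBB+09,KLY15}.
These errors are measured on the circle, and moving the estimate to the
nearest point of $[0,1]$ at most doubles them. The sequential protocol
proves part 3, because the spare reference qubit can be reset after each
use. The parallel protocol with $n=\min\{N,\lfloor a/2\rfloor\}$ uses at
most $a$ ebits.

Without a reference, use independent probes in the state
$\ket+\ket0$. Assign the value $\pm4$ to the outcomes $(Y_1,\pm)$ and
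$0$ to all others. This variable has mean $\sin\theta$ and variance at
most $4$. The sine has a Lipschitz inverse on $[0,1]$, so the error is
$O(1/\sqrt N)$. The better of the two parallel protocols gives the upper
bound in part 2.

\subsection{The lower bound}

Eq.~\eqref{eq:nogo_ref} only gives a derivative of order
$\sqrt{N(1+a)}$. To reach $\sqrt N+a$, we show that the entropy enters
the signal linearly.

We use a different refinement. Choose uniformly one of the eight pairs
of Pauli bases other than $(Z,Z)$, and measure both qubits. The fine
outcome is $w=(u,v)$, where $u$ and $v$ each consist of an observable
and a sign. If one of the bases is $Z$, report the other qubit.
Otherwise report $u$ or $v$ with equal probability. Each $g$ is reported
with probability $1/4$, as required. Half of the time this is the
refinement of Lemma~\ref{lem:twopart}, so Eq.~\eqref{eq:blur} holds with
$\gamma/2$.

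\begin{lemma}
  \label{lem:sharp}
  For this refinement, every instance with $\|L_y\|\le1$ satisfies
  $|c|=O(\sqrt\Delta+\chi)$, with an absolute constant.
\end{lemma}

\begin{IEEEproof}
  We keep the notation $r_w$ and $r$. These operators have
  Hilbert--Schmidt norm at most $1$, and $\E\|r_w-r\|_2^2=O(\chi)$ by
  Eq.~\eqref{eq:close}. For Hermitian $s,s',B$ with $\|B\|\le2$,
  expanding $s'$ around $s$ gives
  \begin{equation}
    \label{eq:expand}
    \begin{split}
      |\tr(s'Bs')|\le{}&|\tr(sBs)|+2\|Bs\|_2\|s'-s\|_2\\
      &+2\|s'-s\|_2^2.
    \end{split}
  \end{equation}

  First, we reduce $c$ to the signal of a single observable. Put
  \begin{equation}
    T_g=\tfrac12(I+g)\otimes L_{g,+}+\tfrac12(I-g)\otimes L_{g,-}
  \end{equation}
  and $c_g=\tr(\omega\,i[H,T_g])$, so that $c=\frac14\sum_gc_g$.
  Eq.~\eqref{eq:alternative} reads
  \begin{equation}
    \Delta=\frac1{32}\sum_{g\in\{X_1,Y_1\}}\ \sum_{g'\in\{X_2,Y_2\}}
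    \tr\bigl(\omega(T_g-T_{g'})^2\bigr).
  \end{equation}
  By Eq.~\eqref{eq:cs}, $c_g-c_{g'}=O(\sqrt\Delta)$ for these four
  pairs. Hence $c=c_g+O(\sqrt\Delta)$ for every $g$. We choose
  $g\in\{X_1,Y_1\}$ with $|\tr(\omega g)|\le1/\sqrt2$ and put
  $B=(L_{g,+}-L_{g,-})/2$.

  Next, we show that $B$ is small on $r$. In a measurement of $g$, both
  outcomes $u_\pm=(g,\pm)$ have probability at least $1/7$. They induce
  two distributions on the four outcomes of a random $X$ or $Y$
  measurement of the second qubit, at total variation distance at most
  $1/\sqrt2$. So some outcome $v$ has probability at least $1/14$ under
  both. The two fine outcomes $w_\pm=(u_\pm,v)$ then have probability at
  least $1/392$. With $B_\pm=L_{u_\pm}-L_v$, it follows that
  \begin{equation}
    \|B_\pm r_{w_\pm}\|_2=O(\sqrt\Delta),\qquad
    \|r_{w_\pm}-r\|_2=O(\sqrt\chi).
  \end{equation}
  Apply the triangle inequality, and Eq.~\eqref{eq:expand} with
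  $s=r_{w_\pm}$ and $s'=r$, to $B_\pm$. As $B=(B_+-B_-)/2$, we obtain
  \begin{equation}
    \label{eq:small}
    \begin{split}
      \|Br\|_2&=O(\sqrt\Delta+\sqrt\chi),\\
      |\tr(rBr)|&=O(\sqrt\Delta+\chi).
    \end{split}
  \end{equation}

  Finally, $c_g=\tr(\omega(i[H,g]\otimes B))$, and $i[H,g]$ is $-Y_1Z_2$
  or $X_1Z_2$. The refinement measures the corresponding pair of bases
  with probability $1/8$. Therefore $|c_g|\le8\,\E|\tr(r_wBr_w)|$. Apply
  Eq.~\eqref{eq:expand} with $s=r$ and $s'=r_w$. By
  Eq.~\eqref{eq:small},
  \begin{equation}
    |c_g|=O\bigl(\sqrt\Delta+\chi
    +(\sqrt\Delta+\sqrt\chi)\min\{1,\sqrt\chi\}\bigr),
  \end{equation}
  which is $O(\sqrt\Delta+\chi)$.
\end{IEEEproof}

Lemmas~\ref{lem:reduction} and~\ref{lem:sharp} give
$\|\rho_\theta'\|_1=O(\sqrt N+a)$ for pure inputs, and by convexity for
all inputs that use $a$ ebits. We also have
$\|\rho_\theta'\|_1\le2N\|H\|=N$. Eq.~\eqref{eq:twopoint} now completes
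the proof of Theorem~\ref{thm:exact}.

In particular, the first $\sqrt N$ ebits do not improve the order of the
error. For $1/2\le\kappa\le1$, a reference of $N^\kappa$ qubits gives
exactly the order $N^{-\kappa}$.

\section{Random Pauli measurements}
\label{sec:pauli}

Let $\mathcal G$ be a nonempty set of non-identity Pauli operators on
any number of qubits. A \textit{random Pauli measurement\/} chooses each
$g\in\mathcal G$ with a fixed positive probability, measures it, and
reports $g$ and the sign. By Eq.~\eqref{eq:isotropic}, an operator is
orthogonal to $\mathcal S$ exactly when it anticommutes with every
member of $\mathcal G$. Thus $H\notin\mathcal S$ means that $H$ has a
Pauli component with this property.

\begin{theorem}
  \label{thm:pauli}
  Let $\mathcal E$ be a random Pauli measurement and
  $H\notin\mathcal S$. If the products $gg'$ with $g,g'\in\mathcal G$
  all commute with each other, then $J_N=\Theta(N^2)$. Otherwise
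  $J_N=o(N^2)$. If some three members of $\mathcal G$ contain exactly
  one anticommuting pair, then $J_N=O(N)$.
\end{theorem}

The proof needs a second no-go criterion, which we state for arbitrary
measurements.

\subsection{A criterion beyond blurring}

Let $\tau$ be a state of the probe. We call a Hermitian operator $G$
\textit{$\tau$-flat\/} if, for every $y$, the operator $P_yGP_y$ is a
real multiple of $P_y\tau P_y$. These operators form a real vector
space. We call the measurement \textit{rigid\/} if the following holds
for every $\tau$: whenever an operator $\xi$ satisfies $P_y\xi=P_yG_y$
for all $y$, with $\tau$-flat operators $G_y$, then $\xi$ is Hermitian.

\begin{theorem}
  \label{thm:rigid}
  For a rigid measurement, $J_N=o(N^2)$ for every $H$.
\end{theorem}

\begin{IEEEproof}
  Normalize $\|H\|=1$. We first prove that $\Lambda_N=o(N)$. Take an
  informationally complete POVM $\{Q_e\}$, and the refinement
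  $M_{(y,e)}=\sqrt{E_y}Q_e\sqrt{E_y}$ that reports $y$. For an instance,
  define
  \begin{equation}
    \begin{split}
      \Gamma&=\E\tr(\omega_yL_y^2)-\tr(\omega T^2)\\
      &=\sum_y\bigl\|\sqrt{E_y}(L_y-T)\sqrt\omega\bigr\|_2^2.
    \end{split}
  \end{equation}

  Consider a bare protocol and an observable with $\|L\|\le1$. We repeat
  the proof of Lemma~\ref{lem:reduction}, but let some probes become a
  reference. Mark each probe independently with probability
  $q=N^{-1/2}$. At stage $i$, the marked probes among the first $i$ are
  left unmeasured and form $R$. The unmarked ones among them are
  measured with $M$, and the last $N-i$ probes with $E$. Let $L^{(i)}$
  be obtained from $L$ by applying $\mathcal E^\dagger$ to the
  coordinates in $R$. Its norm is at most $1$, and its pull-back is
  again independent of $i$. Define $V_i$ and $S_i$ as before, averaging
  also over the marks. The instance for probe $i$ is obtained by
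  conditioning on the earlier marks and on the outcomes of the other
  probes at stage $i-1$.

  If probe $i$ is unmarked, the second moment is unchanged and the
  entropy falls by $\chi$. If it is marked, the second moment falls by
  $\Gamma$. The entropy then rises by
  $S(\omega)-\E S(\omega_y)\le2\ln d$, by subadditivity and the bound
  $S(\omega_R)-\E S(\omega_y)\le\ln d$. Since $V_0\le1$ and $S_0=0$,
  telescoping gives $N\langle c\rangle=\tr(\rho_0'L)$ and
  \begin{equation}
    \langle\Gamma\rangle\le\frac1{qN},\qquad
    \langle\chi\rangle\le\frac{2q\ln d}{1-q}.
  \end{equation}
  Both bounds tend to zero, and $|c|\le2$. By Markov's inequality it
  suffices to show that $c\to0$ along every sequence of instances with
  $\|L_y\|\le1$ and $\Gamma,\chi\to0$.

  The dimension of $R$ may grow along such a sequence. However,
  \begin{equation}
    \tau=\tr_R\omega,\quad G_y=\tr_R(L_y\omega),\quad\xi=\tr_R(T\omega)
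  \end{equation}
  are bounded operators on $A$, and $c=i\tr(H(\xi-\xi^\dagger))$. We
  have $\|E_y(G_y-\xi)\|_1\le\sqrt\Gamma$. Put
  $s_{yy'}=\tr(\omega_yL_{y'})\in[-1,1]$, or $0$ if $y$ has probability
  zero. Pinsker's inequality gives
  \begin{equation}
    \sum_{y,e}\bigl|\tr\bigl(M_{(y,e)}(G_{y'}-s_{yy'}\tau)\bigr)\bigr|
    \le\sqrt{2\chi}.
  \end{equation}
  At any limit point of these quantities, each $G_y$ is therefore
  $\tau$-flat and $P_y\xi=P_yG_y$. By rigidity $\xi$ is Hermitian, so
  $c\to0$. This proves $\Lambda_N=o(N)$.

  It remains to pass to the Fisher information. By convexity we may take
  a pure input $\psi$. Let $p_{\mathbf y}$ be the outcome probabilities,
  and put
  $b_{\mathbf y}=\bra\psi\mathbf HE_{\mathbf y}\mathbf H\ket\psi/N^2$.
  Then $\sum b_{\mathbf y}\le1$ and
  $(p_{\mathbf y}')^2\le4N^2p_{\mathbf y}b_{\mathbf y}$. For $\eta>0$,
  let $\mathcal B$ be the set of outcomes with
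  $p_{\mathbf y}<\eta^2b_{\mathbf y}$. Splitting the sum
  $\sum(p_{\mathbf y}')^2/p_{\mathbf y}$ accordingly gives
  \begin{equation}
    J\le2N\Lambda_N/\eta+4N^2b(\mathcal B).
  \end{equation}
  As $p(\mathcal B)\le\eta^2$, the second derivative satisfies
  \begin{equation}
    \begin{split}
      p''(\mathcal B)&=2N^2b(\mathcal B)
      -2\re\bra\psi E_{\mathcal B}\mathbf H^2\ket\psi\\
      &\ge2N^2\bigl(b(\mathcal B)-\eta\bigr),
    \end{split}
  \end{equation}
  where $E_{\mathcal B}=\sum_{\mathbf y\in\mathcal B}E_{\mathbf y}$. On
  the other hand, $p''$ is the first derivative for the Hermitian input
  $-i[\mathbf H,\oprod\psi\psi]$, whose trace norm is at most $2N$. So
  $p''(\mathcal B)\le2N\Lambda_N$, and
  $b(\mathcal B)\le\eta+\Lambda_N/N$. Thus $\limsup J_N/N^2\le4\eta$ for
  every $\eta>0$.
\end{IEEEproof}

\subsection{Three anticommuting observables}

\begin{lemma}
  \label{lem:three}
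  A random Pauli measurement is rigid if $\mathcal G$ contains three
  pairwise anticommuting operators $g_1,g_2,g_3$.
\end{lemma}

\begin{IEEEproof}
  Let $\tau$ and $\xi$ be as in the definition of rigidity. Adding the
  equations for the two signs of $g_j$ gives
  \begin{equation}
    \label{eq:xi}
    \xi=C_j+g_jD_j,\qquad j=1,2,3,
  \end{equation}
  with flat $C_j$ and $D_j$. So $\xi-\xi^\dagger=[g_j,D_j]$ anticommutes
  with each $g_j$. Suppose that it is nonzero. It then has a Pauli
  component $h$ that anticommutes with all three. Four anticommuting
  Hermitian unitaries generate the algebra of two qubits. In a suitable
  basis, and omitting an identity factor, we thus have
  $g_j=X\otimes\sigma_j$ and $h=Z\otimes I$, where
  $(\sigma_1,\sigma_2,\sigma_3)=(X,Y,Z)$.

  Let $O_0=(Y+iZ)\otimes I$ and $O_j=(Y+iZ)\otimes\sigma_j$. Since
  $[O_0,g_j]=-2O_j$, the number
  \begin{equation}
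    \zeta=\tr(D_jO_j)=-\tfrac12\tr\bigl(O_0(\xi-\xi^\dagger)\bigr)
  \end{equation}
  does not depend on $j$. It is nonzero by the choice of $h$, as
  $\xi-\xi^\dagger$ is anti-Hermitian. Put $m_j=\tr(\tau g_j)$ and
  $z_j=\tr(\tau O_j)/\zeta=\lambda_j+i\mu_j$.

  Below, $(j,k,l)$ is any permutation of $(1,2,3)$ and $\varepsilon$ is
  its sign. The operator $O_j$ commutes with $g_k$, and
  $g_kO_j=-i\varepsilon O_l$. For a flat $G$ there are real numbers
  $s_k,t_k$ such that $\tr(GO)=\tr(\tau(s_k+t_kg_k)O)$ for every $O$
  that commutes with $g_k$. In particular,
  \begin{equation}
    \label{eq:flat}
    \begin{gathered}
      \tr G=s_k+t_km_k,\qquad\tr(Gg_k)=s_km_k+t_k,\\
      \tr(GO_j)/\zeta=s_kz_j-i\varepsilon t_kz_l.
    \end{gathered}
  \end{equation}

  First take $G=D_j$. We have
  $2\tr(D_jg_k)=\tr(g_kg_j(\xi-\xi^\dagger))$. This vanishes, because
  $g_l$ commutes with $g_kg_j$ and anticommutes with $\xi-\xi^\dagger$.
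  So $t_k=-s_km_k$ and
  \begin{equation}
    \label{eq:one}
    1=s_k(z_j+i\varepsilon m_kz_l).
  \end{equation}
  The imaginary part gives $\mu_j=-\varepsilon m_k\lambda_l$ for every
  permutation. The real part then reads $1=s_k\lambda_j(1-m_k^2)$, so no
  $\lambda_j$ vanishes. Exchanging $k$ and $l$ in the formula for
  $\mu_j$ shows that $m_k/\lambda_k=-m_l/\lambda_l$. Three numbers that
  are pairwise opposite are zero. Hence all $m_j$ and all $\mu_j$
  vanish.

  Now take any flat $G$. The imaginary part of the last formula in
  Eq.~\eqref{eq:flat} is $-\varepsilon t_k\lambda_l$. Exchanging $k$ and
  $l$ shows in the same way that all $t_k$ vanish. So $\tr(Gg_k)=0$ for
  every flat $G$.

  We can now compute $\tr(g_1\xi)$ from Eq.~\eqref{eq:xi} in two ways.
  For $j=1$ it is $\tr D_1$, which is real. For $j=2$ it is
  $\tr(g_1g_2D_2)$, which is imaginary. So $\tr D_1=0$. But
  Eq.~\eqref{eq:flat} for $G=D_1$ gives $\tr D_1=s_2$, which is nonzero
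  by Eq.~\eqref{eq:one}. This contradiction shows that $\xi$ is
  Hermitian.
\end{IEEEproof}

\subsection{Proof of the classification}

We can now prove Theorem~\ref{thm:pauli}. Fix $g_0\in\mathcal G$.

Suppose that all products $gg'$ commute. Choose a Pauli operator $h$,
with a sign, that anticommutes with all of $\mathcal G$ and has
$\tr(hH)>0$. It commutes with the products. Its $+1$ eigenspace
therefore has an orthonormal basis $\{\psi_n\}$ of joint eigenvectors of
the products. Put $\phi_n=g_0\psi_n$. For each $g\in\mathcal G$, the
vector $g\psi_n=g_0(g_0g)\psi_n$ equals $\phi_n$ up to a phase. Hence
\begin{equation}
  W_n=\oprod{\psi_n}{\psi_n}-\oprod{\phi_n}{\phi_n}
\end{equation}
anticommutes with all of $\mathcal G$. Since $\sum_nW_n=h$, some $W_n$
is a witness of rank two, and Theorem~\ref{thm:positive} gives
$J_N=\Theta(N^2)$.

Otherwise, some $g_0g$ and $g_0g'$ anticommute, since the operators
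$g_0g$ generate all the products up to phases. Then an odd number of the
three pairs among $g_0,g,g'$ anticommute. If all three do,
Lemma~\ref{lem:three} and Theorem~\ref{thm:rigid} give $J_N=o(N^2)$.

Finally, consider any triple with exactly one anticommuting pair. A
random measurement of that pair has contrast at most $1/\sqrt2$ and
commutes with the measurement of the third operator. With positive
probability, $\mathcal E$ thus performs a measurement of the form in
Lemma~\ref{lem:twopart}. Corollary~\ref{cor:mixture} gives $J_N=O(N)$,
which completes the proof.

\section{Conclusions}

The Kraus span decides whether the Heisenberg limit can be reached with
a noiseless reference, but it does not decide the question for entangled
probes alone. A two-qubit measurement already separates the two models
quadratically. For this channel we found the optimal order of the error
for every amount of entanglement with the reference. The same channel
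shows that the asymptotic equivalence of parallel and sequential
protocols can fail when the noiseless memory is bounded.

We have not characterized all channels for which bare probes suffice. It
would be interesting to know whether the second condition of
Theorem~\ref{thm:positive} is necessary for every measurement channel,
as it is for random Pauli measurements. We also do not know whether the
bound $o(N^2)$ of Theorem~\ref{thm:rigid} can be improved to $O(N)$.

\end{document}
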